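\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\GRALIS}{\textsc{GRALIS}}

\title{\textbf{The GRALIS Certificate: A Short Proof of the Conservation Error\\[4pt]
and the Finite-Sample Bound, without Multilinearity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
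\maketitle

\begin{abstract}
Shapley values and Integrated Gradients both distribute the change in a
model's output exactly among its input features. Fanale's \GRALIS{} combines
the two and loses this property. Its main result certifies the loss: a
closed-form completeness deficit for multilinear models under a uniform
kernel, and an $O(1/\sqrt m)+O(1/k^2)$ error bound for the self-normalized
estimator with $m$ permutations and $k$ quadrature nodes. This note gives a
shorter, self-contained proof of both parts. (T1)~Summing the attributions
path by path eliminates all derivatives and leaves the Hart--Mas-Colell
potential of the masking game. The deficit formula therefore holds for
\emph{every} $C^1$ model. (T2)~One variance calculation for a centred sum
gives the numerator, ratio and aggregate bounds, with no separate analysis of
the fluctuations of the denominator. The numerator bound is unchanged, and the
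other two have smaller constants.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

An attribution method explains a prediction $F(x)$, relative to a baseline
$x'$, by assigning a score $\phi_i$ to each of $n$ features. It is
\emph{complete} if the scores add up to $F(x)-F(x')$. When a method is not
complete and is computed by sampling, a user needs to know how much of the
observed discrepancy belongs to the method and how much to the computation.

Fanale~\citep{fanale2026} addresses this question for \GRALIS{}, which
averages Integrated Gradients over coalitions using Shapley weights and a
locality kernel. The result announced in that paper's title and first listed
contribution has two parts, which together we call the \emph{certificate}. The
first is the identity
\begin{equation}
\label{eq:intro}
  F(x)-F(x')-\sum_i\phi_i
  \;=\;\sum_{|A|\ge2}\Bigl(1-\frac1{|A|}\Bigr)a(A)
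\end{equation}
for multilinear $F$ and a uniform kernel, where $a(A)$ is the M\"obius
coefficient of the coalition $A$ \citep[Corollary~3.15]{fanale2026}. The
second is a chain of finite-sample bounds for the numerator of the estimator,
for the ratio it returns, and for the sum of these ratios
\citep[Theorem~3.20, Corollaries~3.23 and~3.25]{fanale2026}.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The deficit without computing any attribution.} The original
proof expands $F$ into monomials, differentiates and integrates each one along
each path, and finds the share of each feature. We sum over features first.
The terms on a given path have the same weight and add up to a total
derivative. This proves~\eqref{eq:intro} in two displays and makes
multilinearity unnecessary (Theorem~\ref{thm:deficit}).
\item \textbf{Three error bounds from one variance calculation.} The original
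proof controls numerator and denominator separately, combines them by a union
bound and a perturbation inequality, and takes a second union bound over
features. We replace these steps by the variance of one centred sum and the
triangle inequality in $L^2$ (Theorem~\ref{thm:mc}).
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:background} identifies the ideas taken from earlier work.
Section~\ref{sec:certificate} states and proves the certificate.
Section~\ref{sec:summary} compares the proofs, and
Section~\ref{sec:conclusions} gives the limitations.
Appendix~\ref{app:riesz} treats the representation theorem that accompanies
the certificate in~\citep{fanale2026}, and Appendix~\ref{app:toy} works out
three examples. The main proofs use neither appendix.

\section{Background and Related Work}
\label{sec:background}

\subsection{Coalition and Gradient Attribution}

\paragraph{Shapley values and the potential.}
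The Shapley value~\citep{shapley1953} averages a player's marginal
contribution over a uniformly random ordering. Hart and
Mas-Colell~\citep{hart1989} showed that it is the discrete gradient of a
scalar function of the game, the \emph{potential}. The potential can be
written either through coalition values or through M\"obius coefficients.
These are the two sums in~\eqref{eq:potential} below. Their equality is
classical, and we include its one-line random-order proof.

\paragraph{Integrated Gradients.}
Sundararajan, Taly and Yan~\citep{sundararajan2017} integrate partial
derivatives along a segment, and completeness follows from the fundamental
theorem of calculus. Fanale records this fact for each coalition path as
``Lemma~A'', and regroups a different sum by coalitions when studying kernels
\citep[Theorem~3.12, Proposition~3.18]{fanale2026}. Neither step is used in
that paper's proof of~\eqref{eq:intro}. Our observation is that the two steps
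together identify the \GRALIS{} total with the potential. We are not aware of
an earlier statement of this identification, or of another proof of the
certificate.

\subsection{Positioning Relative to Self-Normalized Importance Sampling}

Writing the error of a ratio estimator as a centred sum divided by the sample
denominator is standard in survey sampling \citep[Chapter~6]{cochran1977} and
in importance sampling \citep[\S2.3.1]{agapiou2017}. Our
Lemma~\ref{lem:mean} uses this device with weights bounded away from zero.

The closest general finite-sample result is due to Agapiou, Papaspiliopoulos,
Sanz-Alonso and Stuart \citep[Theorem~2.1]{agapiou2017}. In the notation of
Lemma~\ref{lem:mean}, it bounds the mean squared error by
$4\|Y\|_\infty^2\,\E[W^2]/(m(\E W)^2)$. This would give our
estimate~\eqref{eq:rms} with an extra factor $2$. We therefore claim no new
rate for importance sampling. The point of the lemma is that a direct
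calculation suffices here, so their theorem need not be invoked.

\section{The GRALIS Certificate}
\label{sec:certificate}

\subsection{Definitions and Notation}

Let $\cF=\{1,\dots,n\}$ and $h=x-x'$. For $T\subseteq\cF$, let $h_T$ agree
with $h$ on $T$ and vanish elsewhere. The masking game $v$ and its M\"obius
coefficients $a$ are defined by
\begin{equation}
\label{eq:game}
  v(T)\;:=\;F(x'+h_T)-F(x')\;=\;\sum_{\emptyset\ne A\subseteq T}a(A).
\end{equation}
The second equality determines $a$ uniquely, by induction on $|T|$.

Let $S_i$ be the set of features preceding $i$ in a uniformly random ordering
of $\cF$. Counting the arrangements before and after $i$ gives
\[
  \Prob(S_i=S)=w(|S|),\qquad w(s):=\frac{s!\,(n-s-1)!}{n!},
  \qquad S\subseteq\cF\setminus\{i\}.
\]

\begin{definition}[\GRALIS{} attribution~\citep{fanale2026}]
For $S\subseteq\cF\setminus\{i\}$ and a bandwidth $\sigma\in(0,\infty]$, put
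\[
  g_{i,S}(\alpha)=h_i\,\partial_iF\bigl(x'+\alpha h_{S\cup\{i\}}\bigr),\qquad
  \IG_i(S)=\int_0^1 g_{i,S}(\alpha)\,d\alpha,\qquad
  \pi(S)=e^{-\|h_S\|^2/2\sigma^2}.
\]
The attribution of feature $i$ is
\[
  \phi_i=N_i/Z_i,\qquad N_i=\E[\pi(S_i)\,\IG_i(S_i)],\qquad Z_i=\E[\pi(S_i)].
\]
The \emph{uniform kernel} is $\pi\equiv1$, that is, $\sigma=\infty$.
\end{definition}

Throughout, $F$ is differentiable at each point of the segments
$\{x'+\alpha h_T:0\le\alpha\le1\}$ and the functions $g_{i,S}$ are integrable.
Any $C^1$ model qualifies. We use the fundamental theorem of calculus in the
form $u(1)-u(0)=\int_0^1u'$, valid whenever $u$ is differentiable everywhere
on $[0,1]$ with integrable derivative \citep[Theorem~7.21]{rudin1987}.

\begin{definition}[\GRALIS{}-MC~\citep{fanale2026}]
Let $\IG_i^{(k)}(S)=\frac1k\sum_{j=1}^k g_{i,S}\bigl((j-\tfrac12)/k\bigr)$.
Draw $m$ independent uniform orderings, shared by all features, and let
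$S_{i,r}$ be the set of predecessors of $i$ in the $r$-th. The algorithm
returns
\[
  \hat\phi_i=\hat N_i/\hat Z_i,\qquad
  \hat N_i=\frac1m\sum_{r=1}^m\pi(S_{i,r})\,\IG_i^{(k)}(S_{i,r}),\qquad
  \hat Z_i=\frac1m\sum_{r=1}^m\pi(S_{i,r}).
\]
This takes $mnk$ derivative evaluations, against $n2^{n-1}k$ for term-by-term
enumeration.
\end{definition}

\subsection{Theorem 1: Closed-Form Conservation Error}

\begin{theorem}[The total attribution is the potential]
\label{thm:deficit}
For the uniform kernel,
\begin{equation}
\label{eq:potential}
  \sum_{i=1}^n\phi_i
  \;=\;\sum_{T\ne\emptyset}w(|T|-1)\,v(T)
  \;=\;\sum_{A\ne\emptyset}\frac{a(A)}{|A|}.
\end{equation}
Consequently the deficit formula~\eqref{eq:intro} holds.
\end{theorem}

\begin{proof}
Group the pairs $(i,S)$ by $T=S\cup\{i\}$. All pairs in a group have weight
$w(|T|-1)$, and by the chain rule their integrands $g_{i,T\setminus\{i\}}$,
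$i\in T$, add up to the derivative of $F(x'+\alpha h_T)$. Hence
\[
  \sum_i\phi_i
  =\sum_{T\ne\emptyset}w(|T|-1)\int_0^1\frac{d}{d\alpha}F(x'+\alpha h_T)\,d\alpha
  =\sum_{T\ne\emptyset}w(|T|-1)\,v(T).
\]
Substitute~\eqref{eq:game}. For any one $i\in A$, the coefficient of $a(A)$ is
\[
  \sum_{T\supseteq A}w(|T|-1)
  =\Prob\bigl(S_i\cup\{i\}\supseteq A\bigr)
  =\Prob(i\text{ comes last in }A)=\frac1{|A|}.
\]
This proves~\eqref{eq:potential}. Subtracting it from
$F(x)-F(x')=\sum_{A\ne\emptyset}a(A)$ gives~\eqref{eq:intro}.
\end{proof}

\begin{corollary}[The multilinear formula of~\citep{fanale2026}]
\label{cor:multilinear}
Suppose that
$F(z)=F(x')+\sum_{A\ne\emptyset}c_A\prod_{j\in A}(z_j-x'_j)$
on the segments from $x'$ to $x'+h_T$, $T\subseteq\cF$. For the uniform kernel,
\[
  \sum_i\phi_i=F(x)-F(x')-\sum_{|A|\ge2}c_A\Bigl(1-\frac1{|A|}\Bigr)\prod_{j\in A}h_j .
\]
In particular, affine models have no deficit, and a pure interaction of order
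$d$ receives in total $1/d$ of its value.
\end{corollary}

\begin{proof}
Evaluating at the endpoints $z=x'+h_T$ and comparing with~\eqref{eq:game}
gives $a(A)=c_A\prod_{j\in A}h_j$.
\end{proof}

\begin{remark}[There is no curvature remainder]
For non-multilinear $F$, Fanale \citep[Remark~3.16]{fanale2026} suggests that
curvature within a coordinate may add a further term to the deficit, and
leaves its description open. By Theorem~\ref{thm:deficit}, that term is zero
under the uniform kernel. The total depends only on the $2^n$ values
$F(x'+h_T)$, although individual attributions can depend on more
(Appendix~\ref{app:toy}).
\end{remark}

\subsection{Theorem 2: Finite-Sample Guarantees}

\textbf{Scope.} The bandwidth is now arbitrary. As in~\citep{fanale2026},
assume $F\in C^3$, and let $M$ bound the absolute values of its third partial
derivatives on the axis-aligned box spanned by $x'$ and $x$. With $S$ ranging
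over the subsets of $\cF\setminus\{i\}$ and $\alpha$ over $[0,1]$, set
\[
  B_i=\sup_{S,\alpha}|\pi(S)\,g_{i,S}(\alpha)|,\qquad
  p_i=\min_S\pi(S)\in(0,1],\qquad
  q_i=\frac{|h_i|\,\|h\|_1^2\,M}{24k^2}.
\]
For a random variable $X$, write $\|X\|_{L^2}=(\E X^2)^{1/2}$.

\begin{lemma}[Weighted means]
\label{lem:mean}
Let $(W_r,Y_r)$, $1\le r\le m$, be independent copies of a bounded pair
$(W,Y)$ with $0<p\le W\le1$. Put $\theta=\E[WY]/\E[W]$ and
$\hat\theta=\sum_rW_rY_r/\sum_rW_r$. Then
$\E(\hat\theta-\theta)^2\le\E[WY^2]/(mp^2)$.
\end{lemma}

\begin{proof}
We have $\hat\theta-\theta=\sum_rW_r(Y_r-\theta)/\sum_rW_r$. The denominator
is at least $mp$, and the terms of the numerator are independent with mean
zero. Since $W^2\le W$,
\[
  mp^2\,\E(\hat\theta-\theta)^2
  \le\E[W^2(Y-\theta)^2]
  \le\E[W(Y-\theta)^2]
  =\E[WY^2]-\theta^2\,\E[W].\qedhere
\]
\end{proof}

\begin{theorem}[Numerator, ratio and aggregate bounds]
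\label{thm:mc}
Fix $\delta\in(0,1)$, a feature $i$ and a set $J\subseteq\cF$. Each of the
following holds with probability at least $1-\delta$:
\begin{align}
  |\hat N_i-N_i|&\le\frac{B_i}{\sqrt{m\delta}}+q_i,\label{eq:num}\\
  \sum_{j\in J}|\hat\phi_j-\phi_j|&\le\sum_{j\in J}\eta_j(\delta),
  \qquad\text{where }\ \eta_j(\delta):=\frac{B_j}{p_j^{3/2}\sqrt{m\delta}}+q_j.
  \label{eq:ratio}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1 (the standard midpoint estimate).} For $g=g_{i,S}$, the chain
rule gives $\|g''\|_\infty\le|h_i|\,\|h\|_1^2M$. On a cell of length $1/k$
with midpoint $c$, Taylor's theorem gives
$|g(c+t)-g(c)-tg'(c)|\le\|g''\|_\infty t^2/2$. The linear term integrates to
zero, so each of the $k$ cells contributes an error of at most
$\|g''\|_\infty/(24k^3)$. Thus $|\IG_i^{(k)}(S)-\IG_i(S)|\le q_i$ for every
$S$. Writing $\theta_i=\E[\hat N_i]/Z_i$ and averaging, we obtain
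\begin{equation}
\label{eq:bias}
  |\E\hat N_i-N_i|\le Z_iq_i\le q_i,\qquad |\theta_i-\phi_i|\le q_i.
\end{equation}

\emph{Step 2 (sampling).} Apply Lemma~\ref{lem:mean} with $W=\pi(S_i)$ and
$Y=\IG_i^{(k)}(S_i)$. Here $|WY|\le B_i$, so $WY^2\le B_i^2/p_i$, and
\begin{equation}
\label{eq:rms}
  \|\hat\phi_i-\theta_i\|_{L^2}\le\frac{B_i}{p_i^{3/2}\sqrt m}.
\end{equation}
The same lemma for the pair $(1,WY)$, with $p=1$, gives
$\|\hat N_i-\E\hat N_i\|_{L^2}\le B_i/\sqrt m$.

By Markov's inequality for $X^2$, we have $|X|\le\|X\|_{L^2}/\sqrt\delta$ with
probability at least $1-\delta$. Taking $X=\hat N_i-\E\hat N_i$ and
adding~\eqref{eq:bias} gives~\eqref{eq:num}. For
$X=\sum_{j\in J}|\hat\phi_j-\theta_j|$, the triangle inequality bounds
$\|X\|_{L^2}$ by the sum of the bounds~\eqref{eq:rms}, whatever the dependence
between features. Adding~\eqref{eq:bias} gives~\eqref{eq:ratio}.
\end{proof}

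Inequality~\eqref{eq:num} is exactly the bound of
\citep[Theorem~3.20]{fanale2026}. The two corollaries of that theorem are
stated with
\[
  \varepsilon_i(\delta)
  =\frac{B_i/\sqrt{m\delta/2}+q_i}{p_i}+\frac{B_iB_Z}{p_i^2\sqrt{m\delta/2}},
  \qquad B_Z=\max_S\pi(S)=\pi(\emptyset)=1,
\]
and with the residuals $R_{\mathrm{obs}}=F(x)-F(x')-\sum_i\hat\phi_i$ and
$R_{\mathrm{pop}}=F(x)-F(x')-\sum_i\phi_i$.

\begin{corollary}[The ratio and aggregate bounds of~\citep{fanale2026}]
\label{cor:original}
Each of the following has probability at least $1-\delta$:
\begin{itemize}
\item[(a)] $|\hat\phi_i-\phi_i|\le\varepsilon_i(\delta)$, for a fixed $i$;
\item[(b)] $|R_{\mathrm{obs}}-R_{\mathrm{pop}}|\le\sum_i\varepsilon_i(\delta/n)$;
\item[(c)] $|\hat\phi_i-\phi_i|\le\varepsilon_i(\delta/n)$ for all $i$
simultaneously.
\end{itemize}
\end{corollary}

\begin{proof}
Since $p_i\le1$, we have
$\eta_i(\delta)\le\varepsilon_i(\delta)\le\varepsilon_i(\delta/n)$. Take
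$J=\{i\}$ in~\eqref{eq:ratio} for (a), and $J=\cF$ for (b). Statement (c),
which is the intermediate step towards (b) in~\citep{fanale2026}, follows from
(a) at level $\delta/n$ by adding the $n$ failure probabilities.
\end{proof}

\section{Summary and Comparison of Proofs}
\label{sec:summary}

Table~\ref{tab:comparison} lists the steps removed and the resulting changes
in the statements. The midpoint estimate is the same in both proofs. In the
aggregate bound, the sampling term is smaller by a factor of at least
$\sqrt{2n}$. In particular, the loss from the union bound over features, whose
improvement is left open in \citep[Remark~3.27]{fanale2026}, does not arise.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of the certificate.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{>{\raggedright\arraybackslash}p{3.7cm}
                >{\raggedright\arraybackslash}p{5.9cm}
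                >{\raggedright\arraybackslash}p{5.1cm}}
\toprule
 & \textbf{Fanale~\citep{fanale2026}} & \textbf{This note}\\
\midrule
Deficit: argument & Monomial expansion, derivatives by cases, monomial
integrals, Shapley values of unanimity games & One total derivative per path,
probability of coming last\\
Deficit: model class & Multilinear & Any $C^1$ model\\
Ratio: argument & Two tail bounds, union bound, perturbation of a quotient &
One centred sum\\
Ratio: kernel factors & $p_i^{-2}$ (sampling), $p_i^{-1}$ (quadrature) &
$p_i^{-3/2}$ (sampling), $1$ (quadrature)\\
Aggregate: argument & Union bound at level $\delta/n$ & Triangle inequality in
$L^2$, at level $\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

The \GRALIS{} certificate follows from two elementary facts. (T1)~The
attribution terms on one path share a Shapley weight, so their sum is
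determined by the endpoints of that path. (T2)~The error of a weighted mean is
a centred sum divided by the total weight.
Corollaries~\ref{cor:multilinear} and~\ref{cor:original}, together
with~\eqref{eq:num}, recover the original statements under their original
hypotheses.

\paragraph{Limitations and future work.}
As in~\citep{fanale2026}, the deficit formula concerns the uniform kernel. A
general Gaussian kernel gives different weights to the terms on one path, and
they no longer form a total derivative. The finite-sample bounds hold for
every bandwidth, but they assume independent orderings and we do not claim
that their constants are optimal. The interaction, Hoeffding--Sobol and
multi-scale results of~\citep{fanale2026} are separate from the certificate
and are not treated here.

\appendix

\section{The Canonical Form (Riesz)}
\label{app:riesz}

The componentwise canonical form \citep[Theorem~3.7]{fanale2026} is the
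Riesz--Fr\'echet theorem for a closed subspace of $L^2$, and is proved there by
citing it. We claim no simplification of this classical theorem. For
completeness, we record its standard proof by energy minimization.

\begin{theorem}[Canonical form]
Let $\mathcal D$ be a closed subspace of the real space $L^2(\mathcal Q,\mu)$,
and let $\Lambda:\mathcal D\to\R$ be a continuous linear attribution
functional. There is a unique $u\in\mathcal D$ such that
$\Lambda(\Delta)=\int_{\mathcal Q}u\,\Delta\,d\mu$ for all
$\Delta\in\mathcal D$.
\end{theorem}

\begin{proof}
The continuous function $H(f)=\|f\|^2-2\Lambda(f)$ on $\mathcal D$ is bounded
below by $-\|\Lambda\|^2$. By the parallelogram law,
\[
  \tfrac12\|f-g\|^2=H(f)+H(g)-2H\bigl(\tfrac{f+g}2\bigr)\le H(f)+H(g)-2\inf H .
\]
A minimizing sequence is therefore Cauchy, and its limit $u\in\mathcal D$ is a
minimizer. Differentiating $H(u+t\Delta)$ at $t=0$ gives
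$\langle u,\Delta\rangle=\Lambda(\Delta)$. The difference of two representers
in $\mathcal D$ is orthogonal to itself, and hence is zero.
\end{proof}

\section{Verification on Toy Examples}
\label{app:toy}

In each example, $x'=0$, $x=(1,\dots,1)$ and $\pi\equiv1$.

\paragraph{A multilinear model.}
The test case of~\citep{fanale2026} is
$F=2z_1+3z_2+z_3+4z_1z_2-z_1z_3+2z_2z_3$. The game takes the values $2,3,1$ on
singletons, $9,2,6$ on pairs, and $11$ on $\cF$. The two sums
in~\eqref{eq:potential} are
\[
  \tfrac13\cdot6+\tfrac16\cdot17+\tfrac13\cdot11=\tfrac{17}2,
  \qquad (2+3+1)+\tfrac12(4-1+2)=\tfrac{17}2,
\]
in agreement with the total $8.5$ obtained there by integration.

\paragraph{A model with curvature.}
For $F=z_1^2z_2$, only the diagonal path contributes. We get
$\phi_1=\frac12\int_0^12\alpha^2\,d\alpha=\frac13$ and
$\phi_2=\frac12\int_0^1\alpha^2\,d\alpha=\frac16$. The only nonzero M\"obius
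coefficient is $a(\{1,2\})=1$, and the total is $\frac12$, as
Theorem~\ref{thm:deficit} requires.

\paragraph{A model that is multilinear only on the paths.}
The function $F=z_1z_2(z_1-z_2)$ vanishes on all the coalition segments, so it
satisfies the hypothesis of Corollary~\ref{cor:multilinear} with every
$c_A=0$. Nevertheless, the previous example and its mirror image give
$\phi_1=\frac16$ and $\phi_2=-\frac16$. Agreement with a polynomial on the
segments thus does not justify replacing the partial derivatives of $F$ by
those of the polynomial. The monomial proof in~\citep{fanale2026} makes this
replacement, which is valid when $F$ is multilinear on the whole box. The
statement about the total remains true under the weaker hypothesis displayed
there, by Corollary~\ref{cor:multilinear}.

\end{document}
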